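# Momentum Accelerates Only Convex Scalarizations: A Classification of Weighting Rules for Multiple Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many multi-objective methods combine the gradients of the objectives with adaptive weights. Nguyen et al. (2026) inserted one such combination, the minimum-norm direction, into Nesterov's flow on Wasserstein space. We determine all the rules for which this recipe works. For weights that depend regularly on the current objective values and gradients, there is a dichotomy. Either they are the partial derivatives of a convex function of the values, and the flow converges at rate $\mathcal O(1/t^2)$, or the flow has no dimension-free rate at all, even on smooth strongly convex problems. The obstruction persists in discrete time, without continuity, and for rules with memory. Minimum-norm weights, PCGrad, CAGrad and UPGrad can all stall under Nesterov's momentum for a time exponential in the dimension. No constant momentum improves their linear dependence on the condition number.

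## 1. Introduction

Multi-objective distributional optimization seeks a weakly Pareto optimal solution of
$$\min_{\rho\in\mathcal P_2(\mathbb R^d)}\mathbf F(\rho)=\big(F_1(\rho),\dots,F_K(\rho)\big),\qquad K\ge2 .$$
MWGraD (Nguyen et al., 2025) moves particles along a weighted sum of the Wasserstein gradients. As in Désidéri (2012), the weights minimize the norm of that sum. Multi-task learning offers many other weighting rules, including PCGrad (Yu et al., 2020), CAGrad (Liu et al., 2021) and UPGrad (Quinton & Rey, 2024). Hu et al. (2026) give a unified convergence theory for such rules, and Zhou et al. (2026) observe that momentum interferes with them in practice.

Nguyen et al. (2026) add Nesterov's momentum to MWGraD and call the result A-MWGraD. Their Theorem 3.7 states the rates $\mathcal O(1/t^2)$ and $\mathcal O(e^{-\sqrt\beta t})$. Its proof uses, in Lemma C.1, the identity $a+\operatorname{proj}_{\mathcal C}[0]=\operatorname{proj}_{\mathcal C+a}[0]$. This identity already fails for $\mathcal C=[-1,1]$ and $a=1$.

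The other positive results restrict or change the recipe. Attouch & Garrigos (2015) prove convergence of the Euclidean minimum-norm flow for constant damping above $\sqrt L$. El Moudden & El Mouatasim (2021) obtain acceleration assuming that the weights eventually stop changing. Sonntag & Peitz (2024) and Tanabe et al. (2023) make the weights depend on the motion itself, and Nguyen (2026) lifts the latter method to probability measures. Jiang & Luo (2026) add an implicit Hessian-driven damping.

Perhaps the minimum-norm rule is simply the wrong one. We therefore ask: *Which weighting rules can be accelerated by momentum?* Our answer has three parts.

1. In Theorem 3.4, we show that **every rule whose weights respond to the gradients can stall**, however weak the response. This holds for the flow and for three discretizations, on problems of fixed condition number whose objectives share a minimizer.
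2. In Theorem 3.5, we give a **complete classification of regular memoryless rules**. Such a rule has some uniform rate if and only if it has Nesterov's rate, if and only if it is the gradient of a convex scalarization.
3. In Corollaries 3.6 and 3.7, we show that **tuning does not restore acceleration** and that both rates stated for A-MWGraD fail.

Nesterov's dynamics is known to be fragile under gradient errors (Devolder et al., 2014) and under non-conservative fields (Ochoa et al., 2025). Here we can choose neither the errors nor the field. The rule is arbitrary and given, and we may choose only convex objectives. Like Goujaud et al. (2023) for the single-objective heavy-ball method, we design a trajectory first and interpolate it afterwards. The mechanism that sustains it is a version of de Finetti's (1937) Dutch book: a rule that quotes two different prices for the objectives can be made to supply energy.

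## 2. Preliminaries

We define weighting rules in Hilbert space and then pass to probability measures.

### 2.1 Weighting Rules and Momentum in Hilbert Space

A *$(\beta,L)$-problem* consists of a starting point $x_0$ and $\beta$-strongly convex functions $f_1,\dots,f_K$ with $L$-Lipschitz gradients on a real Hilbert space, where $0<\beta\le L$. Its merit function and radius are
$$\mathcal M(x)=\sup_q\min_k\{f_k(x)-f_k(q)\},\qquad R=\sup\{\|q-x_0\|^2:\mathcal M(q)=0\}.$$
The zeros of $\mathcal M$ are the weakly Pareto optimal points. At a query point we write $\mathbf F$ for the vector of values, $g_k$ for the gradients, and $G=(\langle g_k,g_l\rangle)_{k,l}$ for their Gram matrix.

**Definition 2.1** (Weighting rule). A *rule* returns weights $\mathbf w\in\mathbb R^K_{\ge0}$ as an arbitrary deterministic function of the current and past pairs $(\mathbf F,G)$. Its *direction* is $s=\sum_kw_kg_k$. It is *memoryless* if $\mathbf w=\mathbf w(\mathbf F,G)$. A memoryless rule is *regular* if $s$ is continuous in $(\mathbf F,g_1,\dots,g_K)$ and $\mathbf w(\cdot,G)$ is locally Lipschitz for each $G\succ0$.

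**Assumption 2.2.** There is a constant $B$ such that $\|s\|\le B\max_k\|g_k\|$. Moreover, $s=g$ whenever $g_1=\dots=g_K=g$.

This assumption is in force throughout. It holds for every rule with weights in the probability simplex $\mathcal W$. It also holds for PCGrad with a fixed projection order, CAGrad and UPGrad, each scaled so that equal gradients are returned unchanged. The minimum-norm rule is regular (Svaiter, 2018).

The momentum flow of a regular rule is
$$\ddot x_t+\alpha_t\dot x_t+s(x_t)=0,\qquad \dot x_0=0. \tag{1}$$
The momentum iteration of an arbitrary rule starts from $x_{-1}=x_0$ and reads
$$y_n=x_n+\kappa_n(x_n-x_{n-1}),\qquad x_{n+1}=x_n+\mu_n(x_n-x_{n-1})-\eta s_n. \tag{2}$$
Here $s_n$ is the direction at $y_n$, and $\mu_n\in[0,1]$ for $n\ge1$. We allow three choices of $\kappa_n$:

- $\kappa_n=\mu_n$, which is Nesterov's method;
- $\kappa_n=0$, which is the heavy-ball method;
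- $\kappa_n=-1$, which is the update of Nguyen et al. (2026), with particles $y_n$.

### 2.2 Momentum Flows on $\mathcal P_2(\mathbb R^d)$

On probability space, $G$ is the Gram matrix of the fields $\nabla\delta_\rho F_k(\rho)$ in $L^2(\rho)$, and the flow is
$$\dot\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0,\qquad \dot\Phi_t+\alpha_t\Phi_t+\tfrac12\|\nabla\Phi_t\|^2+\sum_kw_k\,\delta_\rho F_k(\rho_t)=0. \tag{3}$$
The second equation holds modulo functions of time. Minimum-norm weights give A-MWGraD. For potential energies, the particle form of (3) is (1) in $L^2(\rho_0;\mathbb R^d)$. Conversely, Euclidean examples give smooth solutions of (3).

**Lemma 2.3.** *Given a $(\beta,L)$-problem on $\mathbb R^d$, let $m_\rho$ be the mean of $\rho$ and set*
$$F_k(\rho)=f_k(m_\rho)+\mathrm{KL}\big(\rho\,\|\,\mathcal N(m_\rho,\beta^{-1}I)\big).$$
*Each $F_k$ is $\beta$-strongly geodesically convex. If $x_t$ solves (1), then $\rho_t=\mathcal N(x_t,\beta^{-1}I)$ and $\Phi_t=\langle\dot x_t,\cdot\rangle$ solve (3), and $\mathcal M(\rho_t)=\mathcal M(x_t)$.*

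*Proof.* Up to a constant, the KL term is $\int\rho\log\rho+\frac\beta2\int\|x-m_\rho\|^2d\rho$. The entropy is geodesically convex. The squared length of a geodesic splits into a mean part and a centered part, on which $f_k$ and the variance term are respectively $\beta$-strongly convex. The KL term is nonnegative, and both it and its Wasserstein gradient vanish at every $\mathcal N(x,\beta^{-1}I)$. Hence the values, Gram matrices and merit functions agree with their Euclidean counterparts. ∎

## 3. Weighting Rules and Their Acceleration

### 3.1 Convergence Failure of Responsive Rules

**Definition 3.1** (Responsive rule). A rule is *responsive* if there are matrices $G^1,G^2\succ0$, distinct vectors $\mathbf w^1,\mathbf w^2$, and $\mathbf F^0\in\mathbb R^K$ with the following property. For every $\delta>0$ there are $n_0\ge1$ and $\omega_0>0$ such that $\|\mathbf w-\mathbf w^i\|_1\le\delta$ whenever the last $n_0$ observations all satisfy $G=G^i$ and $\|\mathbf F-\mathbf F^0\|_\infty\le\omega_0$.

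**Remarks.**

- A rule $\mathbf w(G)$ is responsive as soon as it is not constant on positive definite matrices. No continuity is needed. This covers all four rules named above.
- A regular rule is responsive unless its weights are independent of $G\succ0$.
- Moving averages of minimum-norm weights are responsive. So is the update $\mathbf w\leftarrow\operatorname{proj}_{\mathcal W}(\mathbf w-\eta_wG\mathbf w)$ with fixed $\eta_w>0$, since it is a contraction when $0\prec\eta_wG\preceq I$.

We need two auxiliary lemmas. The first provides an orbit of a quadratic $\phi(x)=\frac12\langle Hx,x\rangle$ that starts from rest and never returns close to its past.

**Lemma 3.2** (Reference orbit). *For every $\alpha\ge0$ there is $r_0>0$ with the following property. For every $\varepsilon\in(0,\frac1{10})$ there are $t_0\ge2+2\alpha/\varepsilon$ and $C_0$ such that, for every $T\ge t_0$, there are $d\le C_0\log T$, a diagonal matrix $I\preceq H\preceq4I$, and a $C^1$ curve $z:[0,T]\to\mathbb R^d$ with*
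$$\ddot z+\tfrac\alpha t\mathbf 1_{\{t<t_0\}}\dot z+Hz=0,\qquad \dot z(0)=0,\qquad\|z(0)\|\le C_0,$$
*such that:*

*(a) $\|z\|\le2$, $1\le\|\dot z\|\le2$ and $\|\ddot z\|\le9$ for $t\ge t_0-1$;*

*(b) $P(t)=\phi(z(t))$ satisfies $|P-\frac76|,\ |\dot P|,\ |\ddot P|\le\varepsilon$ for $t\ge t_0$;*

*(c) $\|z(t')\|\ge r_0$ for all $t'$, and $\|z(t)-z(t')\|\ge r_0$ if $t\ge t_0$ and $|t-t'|\ge\frac1{20}$.*

The second lemma says which gradient perturbations along this orbit come from a convex function. We regard $z$ as a curve in $\mathbb R^d\times\mathbb R^K$ and extend $H$ by the identity.

**Lemma 3.3** (Interpolation). *There is $\varepsilon_1>0$, depending only on $r_0$, with the following property. Let $y,e:[0,T]\to\mathbb R^{d+K}$ be Lipschitz, with $e=0$ on $[0,t_0]$ and $\|e\|,\|\dot e\|\le A$. Put $\Psi(t)=\int_0^t\langle e,\dot y\rangle$. Suppose that:*

*(i) $\|y-z\|\le\varepsilon_1$ on $[0,T]$, and $\|\dot y-\dot z\|\le\varepsilon_1$ on $[t_0-1,T]$;*

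*(ii) $|\Psi(t)|\le\varepsilon_1$ and $|\langle e(t),y(t')\rangle|\le\varepsilon_1(1+\|y(t')\|)$ for all $t,t'$;*

*(iii) $\langle\dot e(t),\dot y(t')\rangle\ge-\varepsilon_1$ for almost all $t,t'$ with $|t-t'|\le\frac1{20}$.*

*Then some $\frac18$-strongly convex, $L_0$-smooth function $f$, with minimum $f(0)=0$ and $L_0=L_0(A,r_0)$, satisfies $f(y)=\phi(y)+\Psi$ and $\nabla f(y)=Hy+e$ along the curve.*

Appendices A and B contain the proofs. Note that $e$ itself need not be small.

**Theorem 3.4.** *Fix a responsive rule and one of the following regimes:*

- *(V) a momentum sequence with $n(1-\mu_n)\to\alpha>0$;*
- *(C) constant momentum $\mu$.*

*There are positive constants $L_0,\varepsilon_0,c,C_1$ such that the following holds. Let $T\ge2$ and $0<\sqrt\eta\le\varepsilon_0$, and in case (C) let $1-\mu\le\varepsilon_0\sqrt\eta$. Then there is a $(\frac18,L_0)$-problem of dimension at most $C_1\log T$, whose objectives share a minimizer, on which (2) satisfies*
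$$\mathcal M(x_n)\ge cR>0\qquad\text{for all }n\le T/\sqrt\eta .$$
*If the rule is regular, the same holds on $[0,T]$ for a solution of (1), with $\alpha_t=\alpha/t$ or with any constant $\alpha_t\in[0,\varepsilon_0]$.*

*Sketch of Proof.* (See Appendix C for details.) A weak force, common to all objectives, keeps the trajectory near $z$. To pay for friction, that force must lower the objective values. This decline is the only obstacle to Lemma 3.3. Each energy $E_k=f_k+\frac12\|\dot x\|^2$ obeys
$$\dot E_k=\langle g_k-s,\dot x\rangle-\alpha_t\|\dot x\|^2 .$$
During short kicks we use $K$ extra coordinates to make the Gram matrix equal $G^1$ or $G^2$. We also vary the slopes $\nu_k\approx\langle g_k,\dot x\rangle$. A kick of type $i$ changes the energy vector by about $\int(\nu-\langle\mathbf w^i,\nu\rangle\mathbf 1)\,dt$. Because $\mathbf w^1\ne\mathbf w^2$, these changes span $\mathbb R^K$. Two kicks per period can therefore refund the friction loss of every objective.

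### 3.2 Classification of Regular Rules

**Theorem 3.5.** *Let the rule be regular, and let $\alpha_t=\alpha/t$ with $\alpha\ge3$. The following are equivalent.*

1. *For all $0<\beta\le L$ there is a function $r(t)\to0$ such that $\mathcal M(x_t)\le r(t)R$ for every solution of (1) on every $(\beta,L)$-problem.*
2. *Every solution of (1) on every such problem satisfies $\mathcal M(x_t)\le\dfrac{(\alpha-1)^2R}{2t^2}$.*
3. *There is a convex $C^1$ function $U:\mathbb R^K\to\mathbb R$, with $\nabla U\in\mathcal W$, such that $s=\sum_k\partial_kU(\mathbf F)\,g_k$.*

*Sketch of Proof.* (See Appendix D for details.) Under statement 3, equation (1) is the single-objective flow of Su et al. (2016) for $U\circ\mathbf F$, so that implication is classical. Conversely, Theorem 3.4 removes all dependence on the gradients. If the form $\sum_kw_k\,dF_k$ is not exact, a small loop in the space of values supplies energy indefinitely. If it is exact with a nonconvex potential, the flow can wait near an unstable equilibrium and release energy arbitrarily late.

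**Remarks.**

- In multi-target sampling the normalizing constants are unknown. If a memoryless rule is unaffected by adding constants to the objectives, statement 3 says that its weights are **fixed**.
- The necessity of statement 3 uses only finite-dimensional problems, so by Lemma 2.3 it also holds for (3). Conversely, under statement 3, equation (3) is the flow of Wang & Li (2022) for the geodesically convex functional $U\circ\mathbf F$.

### 3.3 Consequences for Tuning and for A-MWGraD

With fixed weights, Nesterov's method gains a constant factor every $\mathcal O(\sqrt{L/\beta})$ iterations. Responsive weights lose this improvement entirely.

**Corollary 3.6.** *Let a responsive rule ignore the values $\mathbf F$, and fix regime (V) or (C). There is $c>0$ such that, for all $\beta\le cL$ and $\eta\le4/L$, some $(\beta,L)$-problem has*
$$\mathcal M(x_n)\ge c\,\mathcal M(x_0)>0\qquad\text{for all }n\le N.$$
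*In case (V), $N$ may be prescribed arbitrarily. In case (C), this holds for every $\mu\in[0,1]$ with $N=cL/\beta$.*

*Proof.* Put $c_1=\min(1/L_0,\varepsilon_0^2/4)$ and $\ell=c_1L$. Running (2) on $\ell^{-1}f_k(\ell\,\cdot)$ with step $\eta$ is equivalent to running it on $f_k$ with step $\eta\ell\le\varepsilon_0^2$, and the gradients are the same. This turns the examples of Theorem 3.4 into $(\beta,L)$-problems when $\beta\le\ell/8$. Since those examples have $\mathcal M(x_0)\le L_0R/2$, only constant momentum with $1-\mu>\varepsilon_0\sqrt{\eta\ell}$ remains.

In that case take $f_k(x)=\beta x^2/2$ for all $k$, and $x_0=1$. As long as all queries satisfy $|y_n|\le2$,
$$|x_{n+1}-x_n|\le\frac{2\eta\beta}{1-\mu}\le\frac{4\beta}{\varepsilon_0\sqrt{c_1}\,L}.$$
By induction, $|x_n-1|\le\frac12$ and $|y_n|\le2$ for $n\le\varepsilon_0\sqrt{c_1}L/(8\beta)$. ∎

**Corollary 3.7.** *Let $\alpha_t=\alpha/t$ with $\alpha>0$, or let $\alpha_t=2\sqrt\beta$ with $\beta$ sufficiently small. There are $c,C>0$ with the following property. For every $T$, the A-MWGraD flow of some nonnegative, $\frac18$-strongly geodesically convex objectives has a Gaussian solution with*
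$$\mathcal M(\rho_T)\ge cR>0\qquad\text{and}\qquad\max_kF_k(\rho_0)\le CR.$$

*Proof.* Apply Theorem 3.4 to the minimum-norm rule with $\mathbf F^0=0$, and then Lemma 2.3. ∎

The Pareto set here is one Gaussian, so $R$ equals the radius of Nguyen et al. (2026). The optimal maps to that Gaussian are translations. Thus both of their accelerated bounds fail.

With one particle and a Gaussian kernel, their SVGD and Blob implementations reduce to (2) with $\kappa_n=-1$. Corollary 3.6 therefore applies to these implementations, for strongly log-concave targets $\pi_k\propto e^{-f_k}$.

## 4. Conclusions

Among regular memoryless rules, momentum accelerates exactly the convex scalarizations. Thus A-MWGraD cannot be repaired by another adaptive weighting of the gradients, or by smoothing its weights at a fixed rate. Methods whose weights depend on the motion are outside this class and remain available.

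The results have three limitations. (i) They are worst-case statements, with dimension logarithmic in the horizon and constants that depend on the rule. (ii) The examples for the flow (3) are not KL divergences to fixed targets. (iii) Restarted and adaptively damped methods are not covered.

## References

- Attouch, H., Garrigos, G. (2015). Multiobjective optimization: an inertial dynamical approach to Pareto optima. arXiv:1506.02823.
- Azagra, D., Le Gruyer, E., Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*
- de Finetti, B. (1937). La prévision: ses lois logiques, ses sources subjectives. *Ann. Inst. H. Poincaré.*
- Désidéri, J.-A. (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*
- Devolder, O., Glineur, F., Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*
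- El Moudden, M., El Mouatasim, A. (2021). Accelerated diagonal steepest descent method for unconstrained multiobjective optimization. *J. Optim. Theory Appl.*
- Goujaud, B., Taylor, A., Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. Preprint.
- Hu, Z., Ho, K., Yu, Y. (2026). A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.
- Jiang, W., Luo, H. (2026). An accelerated multiobjective gradient flow with implicit Hessian-driven damping. arXiv:2611.17813.
- Liu, B., Liu, X., Jin, X., Stone, P., Liu, Q. (2021). Conflict-averse gradient descent for multi-task learning. *NeurIPS.*
- Nguyen, D. H. (2026). Accelerated proximal gradient methods for multiobjective optimization over probability measures via Hilbert-space lifting. arXiv:2611.34073.
- Nguyen, D. H., Mamitsuka, H., Nakamura, A. (2025). Multiple Wasserstein gradient descent algorithm for multi-objective distributional optimization. *UAI.*
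- Nguyen, D. H., Nguyen, D. D., Nakamura, A., Mamitsuka, H. (2026). Accelerated multiple Wasserstein gradient flows for multi-objective distributional optimization. arXiv:2601.19220.
- Ochoa, D. E., Abdelgalil, M., Poveda, J. I. (2025). On the instability of Nesterov's ODE under non-conservative vector fields. Preprint.
- Quinton, P., Rey, V. (2024). Jacobian descent for multi-objective optimization. arXiv:2406.16232.
- Sonntag, K., Peitz, S. (2024). Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems. *J. Optim. Theory Appl.* arXiv:2207.12707.
- Su, W., Boyd, S., Candès, E. (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR.*
- Svaiter, B. F. (2018). Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402.
- Tanabe, H., Fukuda, E. H., Yamashita, N. (2023). An accelerated proximal gradient method for multiobjective optimization. *Comput. Optim. Appl.* arXiv:2202.10994.
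- Taylor, A., Hendrickx, J., Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*
- Wang, Y., Li, W. (2022). Accelerated information gradient flow. *J. Sci. Comput.*
- Yu, T., Kumar, S., Gupta, A., Levine, S., Hausman, K., Finn, C. (2020). Gradient surgery for multi-task learning. *NeurIPS.*
- Zhou, Z., Cao, L., Wu, P., Zhao, P., Miao, C. (2026). Delve into the applicability of advanced optimizers for multi-task learning. arXiv:2604.08939.

## A. Detailed Proof of Lemma 3.2

We first work in $L^2([1,2],d\omega)$, where $H$ is multiplication by $\omega^2$. Let $j$ be a nonzero regular solution of $j''+\frac\alpha rj'+j=0$ with $j'(0)=0$. It is a multiple of $r^{-\nu}J_\nu(r)$ with $\nu=\frac{\alpha-1}2$, so it is analytic and $j(0)\neq0$. By the standard Bessel asymptotics, we may normalize it so that, as $r\to\infty$,
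$$r^{\alpha/2}j(r)=\cos(r-\tfrac{\pi\alpha}4)+o(1),\qquad r^{\alpha/2}j'(r)=-\sin(r-\tfrac{\pi\alpha}4)+o(1).$$
Set $z(t)(\omega)=\sqrt2\,(\omega t_0)^{\alpha/2}j(\omega t)$ for $t\le t_0$, and continue it by $\ddot z+Hz=0$. Put $u(t)(\omega)=\sqrt2\cos(\omega t-\frac{\pi\alpha}4)$.

**Properties (a) and (b).** As $t_0\to\infty$, we have $(z,\dot z)-(u,\dot u)\to0$, uniformly in $\omega$ and in $t\ge t_0-1$. The Riemann–Lebesgue lemma then gives, uniformly on this range,
$$\|z\|^2\to1,\quad\|\dot z\|^2\to\tfrac73,\quad P\to\tfrac76,\quad\langle Hz,\dot z\rangle\to0,\quad\langle H\dot z,\dot z\rangle-\|Hz\|^2\to0 .$$
For $t\ge t_0$, the last two quantities are $\dot P$ and $\ddot P$. The bound on $\ddot z$ follows from the differential equation. Hence (a) and (b) hold, with room to spare, for large $t_0$.

**Property (c).** We have
$$\langle u(t),u(t')\rangle=\int_1^2\cos\omega(t-t')\,d\omega+\mathcal O\Big(\frac1{t+t'}\Big).$$
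The supremum of the integral over $|t-t'|\ge\frac1{20}$ is less than $1$. For $t_0,t\ge t_1$, the vector $z(t)$ is a multiple, with factor at least $1$, of $u(t)+o(1)$, where the error tends to zero as $t_1\to\infty$. We can therefore fix $t_1=t_1(\alpha)$ with the following property. If $t,t'\ge t_1$ and $|t-t'|\ge\frac1{20}$, then $z(t)$ and $z(t')$ have norms at least $\frac12$, and their angle is bounded below. This proves (c) for $t'\ge t_1$.

For $t'\le t_1$, analyticity and compactness give $\|z(t')\|\ge c(\alpha)\,t_0^{\alpha/2}$. If $\alpha>0$, this exceeds $3$ for large $t_0$, while $\|z(t)\|\le2$. If $\alpha=0$, then $z=u$, and $\langle z(t),z(t')\rangle\to0$ uniformly in $t\ge t_0$. Thus (c) holds with $r_0$ depending only on $\alpha$.

**Reduction of the dimension.** Replace Lebesgue measure by the empirical measure of $d$ independent uniform frequencies. Each quadratic quantity used above is the average of a function of $\omega$ that is bounded and Lipschitz in $(t,t')$. The constants depend only on $\alpha$ and $t_0$. Apply Hoeffding's inequality and a union bound over a net of $\mathcal O(T^2)$ pairs $(t,t')$. For any fixed accuracy, some choice of $d=\mathcal O(\log T)$ frequencies reproduces all these quantities to that accuracy on $[0,T]^2$. After halving $r_0$, properties (a)–(c) persist. ∎

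## B. Detailed Proof of Lemma 3.3

We use the convex interpolation theorem, due to Taylor et al. (2017) for finite sets and to Azagra et al. (2018) for arbitrary sets. *Triples $(y_i,f_i,g_i)$ are the points, values and gradients of a convex function with $L$-Lipschitz gradient if*
$$f_j-f_i-\langle g_i,y_j-y_i\rangle\ge\tfrac1{2L}\|g_j-g_i\|^2\qquad\text{for all }i,j. \tag{4}$$

Our data are the triples $(y,\phi(y)+\Psi,Hy+e)$, together with the origin, where we set $e=0$ and $\Psi=0$. For two data points write $\Delta y=y'-y$ and $D=\Psi'-\Psi-\langle e,\Delta y\rangle$. We claim that
$$D\ge-\tfrac14\|\Delta y\|^2,\qquad\|e'-e\|\le A'\|\Delta y\|,\qquad A'=\max(2A,4A/r_0). \tag{5}$$
Both left sides vanish unless one of the points has a time larger than $t_0$, so assume that one does.

If the two times satisfy $|t-t'|\le\frac1{20}$, then (a) and (i) give $\|\Delta y\|\ge|t-t'|/2$. By (iii),
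$$D=\int_t^{t'}\!\!\int_t^u\langle\dot e(r),\dot y(u)\rangle\,dr\,du\ge-\tfrac{\varepsilon_1}2|t-t'|^2\ge-2\varepsilon_1\|\Delta y\|^2 .$$

In all remaining cases, including those involving the origin, (c) and (i) give $\|\Delta y\|\ge r_0/2$. If $e\ne0$, then $\|y\|\le3$ and $\|y'\|\le3+\|\Delta y\|$. So (ii) gives $D\ge-\varepsilon_1(10+\|\Delta y\|)$.

In both cases (5) follows for small $\varepsilon_1$. Now subtract $\frac1{16}\|\cdot\|^2$ from the data. The left side of (4) becomes at least $(\frac12-\frac14-\frac1{16})\|\Delta y\|^2$, and the gradients differ by at most $(4+A')\|\Delta y\|$. Hence (4) holds with $L=4(4+A')^2$. Adding $\frac1{16}\|\cdot\|^2$ to the interpolant gives $f$. ∎

## C. Detailed Proof of Theorem 3.4

We feed the rule values and gradients chosen as the run proceeds. We then verify that they come from convex objectives.

**Step 1: Constants.** Define a linear map $\mathcal A:\mathbb R^{2K}\to\mathbb R^K$ by
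$$\mathcal A(u,u')=\tfrac14\big(u-\langle\mathbf w^1,u\rangle\mathbf 1\big)+\tfrac14\big(u'-\langle\mathbf w^2,u'\rangle\mathbf 1\big).$$
A vector $a$ orthogonal to its range satisfies $a=\langle a,\mathbf 1\rangle\mathbf w^1=\langle a,\mathbf 1\rangle\mathbf w^2$, and hence $a=0$. So $\mathcal A$ is onto, and $\mathcal A([-\frac12,\frac12]^{2K})\supseteq[-\sigma,\sigma]^K$ for some $\sigma>0$.

Take $n_0,\omega_0$ from Definition 3.1 for the accuracy $\sigma/8$. The change of units $f_k\mapsto\varrho^{-2}(f_k(\varrho\,\cdot)-F^0_k)$ preserves $\eta$, $\beta$, $L$ and $\mathcal M/R$. Taking $\varrho$ small, we may assume that
$$\mathbf F^0=0,\qquad\omega_0\ge2,\qquad G^1,G^2\succeq100K\,I.$$

We will choose, in this order, a small $\delta\le\frac18$, a large $\Lambda$, a small $\tau$ with $\Lambda\sqrt\tau\le1$, a small $\varepsilon$, and a small $\varepsilon_0\le\varepsilon$. The constants $C$ and $\mathcal O(\cdot)$ depend on none of these. The symbol $o(1)$ denotes an error that tends to zero with $\varepsilon$ when $\delta,\Lambda,\tau$ are fixed. All estimates are uniform in $T$.

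Take $z,H,t_0$ from Lemma 3.2, with $\alpha=0$ in case (C) and for constant damping. We enlarge $T$ if needed, so that the horizon is covered by complete periods of the construction below.

**Step 2: The initial phase.** Put $h=\sqrt\eta$ and $v_n=(x_n-x_{n-1})/h$, and assign the time $nh$ to step $n$. Then
$$v_{n+1}=\mu_nv_n-hs_n,\qquad\frac{y_{n+1}-y_n}h=v_{n+1}+\kappa_{n+1}v_{n+1}-\kappa_nv_n. \tag{6}$$
Between grid times we interpolate $y$, $v$ and the gradients linearly, and we keep $s$ and $\mathbf w$ constant. For the flow we set $h=0$, $y=x$ and $v=\dot x$, and every time counts as a grid time.

Start at $x_0=z(0)$. Up to and including the first grid time $t_0'\ge t_0$, give every objective the value $\phi(y)$ and the gradient $Hy$. By Assumption 2.2,
$$v_{n+1}=-h\sum_{i\le n}\mu_{i+1}\cdots\mu_n\,Hy_i,\qquad\text{whereas}\qquad\dot z(t)=-\int_0^t(r/t)^\alpha Hz(r)\,dr\quad(t\le t_0).$$
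The products lie in $[0,1]$. As $\varepsilon_0\to0$, they approach $(i/n)^\alpha$ uniformly when $ih$ is bounded away from zero and $nh\le t_0'$. Gronwall's inequality therefore gives $\|y-z\|+\|v-\dot z\|\le\varepsilon$ on $[0,t_0']$ for small $\varepsilon_0$. The same holds for the flow.

From time $t_0-1$ on, we have $1-\mu_n\le\varepsilon h$, or $\alpha_t\le\varepsilon$ for the flow. Hence, as long as $v$ and $s$ stay bounded, (6) yields
$$\dot y=v+o(1),\qquad\dot v=-s+o(1). \tag{7}$$

**Step 3: The kicks.** Write $\xi=y-z$, $\zeta=v-\dot z$ and $\zeta_0=\zeta(t_0')$. Kick $j\ge1$ is the interval $|t-\theta_j|\le\tau$, where $\theta_j=t_0+j-\frac12$. Its type is $i=1$ for odd $j$ and $i=2$ for even $j$. It has a control $u_j\in[-\frac12,\frac12]^K$, chosen in Step 5.

For $|t-\theta_j|\le\frac12$, put $r=(t-\theta_j)/\tau$ and $a_j=\dot z(\theta_j)/\|\dot z(\theta_j)\|^2$. Define
$$\nu_k=\Lambda\tau\Big(r+u_{j,k}\big(\tfrac12-|r|\big)_+\Big)\qquad\text{for }|r|\le1 .$$
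Outside the kick, let $\nu_k$ return linearly to zero at $|t-\theta_j|=\sqrt\tau$ and vanish beyond. Then $|\nu_k|\le\Lambda\tau$. Moreover, $\dot\nu_k\in[\frac\Lambda2,\frac{3\Lambda}2]$ on the kick, and $|\dot\nu_k|\le2\Lambda\sqrt\tau$ elsewhere.

Let $\chi$ equal $1$ for $|r|\le1-2\delta$, vanish for $|r|\ge1-\delta$, and be linear in between. At each grid time, write
$$Hy+(\zeta-\zeta_0)+\nu_ka_j=(p_k,q)\in\mathbb R^d\times\mathbb R^K .$$
The component $q$ does not depend on $k$. Let $\Pi$ be the Gram matrix of the $p_k$, and let $b_k$ be the rows of $(G^i-\Pi)^{1/2}$. We give objective $k$ the gradient and value
$$g_k=\big(p_k,\ (1-\chi)q+\chi b_k\big),\qquad F_k=\phi(y)+\Psi_k,$$
where $e_k=g_k-Hy$ and $\Psi_k=\int_0^t\langle e_k,\dot y\rangle$.

These definitions use only the past and the current state. When $\chi=1$, the Gram matrix is exactly $G^i$. When $\chi=0$, all gradients coincide. For the flow, the definitions form an ODE in $(y,v,\Psi)$ with continuous right side. Peano's theorem gives a solution, and the bounds below extend it to $[0,T]$.

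**Step 4: Tracking.** Suppose that $\|\xi\|+\|\zeta\|\le\frac1{10}$. Then $\|p_k-Hz\|\le\frac12$, while $1\le\|Hz\|\le8$. In particular $\Pi\preceq81K\,I$, so the square root above is well defined and Lipschitz in the $p_k$.

It follows that $\|g_k\|\le C$, and so $\|s\|\le C$. Every $g_k$ has component at least $\frac12$ along $Hz$. Since the weights are nonnegative, $\|\mathbf w\|_1\le2\|s\|\le C$.

When $\chi=0$, we have $s=g_1$. Hence (7) gives
$$\dot\xi=\zeta+o(1),\qquad\dot\zeta=-H\xi-\zeta+\iota(t).$$
Here $\|\iota\|\le C$ on the kicks, and $\|\iota\|\le|\nu_1|+o(1)$ on grid cells that do not meet the support of $\chi$. The integral of $\|\iota\|$ over any unit interval is thus at most $C(\tau+\Lambda\tau^{3/2})+o(1)\le C\tau$. Solutions of the unforced system decay like $Ce^{-t/2}$, since $I\preceq H\preceq4I$. Variation of constants gives
$$\|\xi\|+\|\zeta\|\le C\tau. \tag{8}$$
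For small $\tau$ this improves the supposition. So (8) holds up to time $T$, whatever the controls.

**Step 5: Refunding the friction.** Let $W=\phi(y)+\frac12\|v\|^2$ and $E_k=\Psi_k+W-W(t_0')$, so that $E(t_0')=0$. By (7),
$$\dot E_k=\langle g_k-s,v\rangle+o(1).$$
Outside the kicks this is $o(1)$. On a kick, (8) and Lemma 3.2(b) give
$$\langle g_k,v\rangle=\dot P+\nu_k\langle a_j,\dot z\rangle+\mathcal O(\tau)=\nu_k+\mathcal O(\tau).$$
Since the weights are bounded, on a kick we obtain
$$\dot E=\nu-\langle\mathbf w,\nu\rangle\mathbf 1+\mathcal O(\tau). \tag{9}$$

Divide the time after $t_0$ into periods of length $2$. We show by induction that $\|E\|_\infty\le\sigma\Lambda\tau^2$ at the first grid time of each period. At that time, choose the two controls of the period so that
$$\mathcal A(u_j,u_{j+1})=-E/(\Lambda\tau^2).$$

By (9), $\|E\|_\infty\le C\Lambda\tau^2$ throughout the period. The reference orbit conserves energy after $t_0$, so (8) gives $W-W(t_0')=\mathcal O(\tau)$. Consequently,
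$$|\Psi_k|\le C\tau\qquad\text{and}\qquad|F_k|\le2\le\omega_0. \tag{10}$$
Once $(n_0+1)h\le\delta\tau$, responsiveness gives $\|\mathbf w-\mathbf w^i\|_1\le\sigma/8$ for $|r|\le1-3\delta$.

Now integrate (9) over the two kicks, using $\int_{-1}^1r\,dr=0$ and $\int(\frac12-|r|)_+dr=\frac14$. The change of $E$ over the period is
$$\Lambda\tau^2\big(\mathcal A(u_j,u_{j+1})+\mathrm{err}\big),\qquad\|\mathrm{err}\|_\infty\le\tfrac\sigma2+C\delta+\tfrac C\Lambda+o(1).$$
Our choice of parameters makes the last bound at most $\sigma$. This closes the induction, so (10) holds up to time $T$.

**Step 6: Convexity.** At grid times after $t_0'$,
$$e_k=(\zeta-\zeta_0)+\nu_ka_j+\big(0,\ \chi(b_k-q)\big). \tag{11}$$
Thus $\|e_k\|,\|\dot e_k\|\le A$ for some $A=A(\delta,\Lambda,\tau)$. We check the three conditions of Lemma 3.3.

Condition (i) follows from Step 2, (7) and (8).

For (ii), the first two terms of (11) are $\mathcal O(\Lambda\tau)$. The third is bounded and lies in $\mathbb R^K$, where $y(t')$ has size $\mathcal O(\tau)$. Together with (10), this gives (ii) for small $\tau$.

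For (iii), let $|t-t'|\le\frac1{20}$. Wherever $\dot\nu_k(t)\ne0$, Lemma 3.2(a) and (8) give $\langle a_j,\dot y(t')\rangle\in[\frac12,\frac32]$. There are two cases.

- The grid cell of $t$ does not meet the support of $\chi$. Then $\dot\zeta=\mathcal O(\Lambda\tau)$ and $\dot\nu_k\ge-2\Lambda\sqrt\tau$. Hence $\langle\dot e_k(t),\dot y(t')\rangle\ge-C\Lambda\sqrt\tau\ge-\varepsilon_1$.
- The cell meets that support. Then it lies inside the kick, so $\dot\nu_k\ge\Lambda/2$, while $\|\dot\zeta\|\le C$. The third term of (11) has derivative of norm at most $C/(\delta\tau)+C\Lambda$. It is paired with the $\mathbb R^K$-component of $\dot y(t')$, which is $\mathcal O(\tau)$. Hence $\langle\dot e_k(t),\dot y(t')\rangle\ge\Lambda/4-C/\delta\ge0$.

Lemma 3.3 now provides $f_1,\dots,f_K$ with exactly the values and gradients that were fed to the rule. The constructed trajectory is therefore a run on these objectives.

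All of them are minimized at $0$. So $R=\|x_0\|^2\le C_0^2$ and $\mathcal M(x)=\min_kf_k(x)\ge\|x\|^2/16$. Finally, Lemma 3.2(c), (8) and $\|x_n-y_n\|\le h\|v_n\|$ give $\|x_n\|\ge r_0/2$. The theorem follows with $c=r_0^2/(64C_0^2)$. ∎

## D. Detailed Proof of Theorem 3.5

**Statement 3 implies statement 2.** The function $V=U(f_1,\dots,f_K)$ is convex, and $\nabla V=s$. Since $\nabla U\in\mathcal W$, the mean value theorem gives
$$V(x)-V(q)\ge\min_k\{f_k(x)-f_k(q)\}.$$
So $V$ is coercive and has a minimizer $x^*$, and $\mathcal M\le V-V(x^*)$. In particular, $x^*$ is weakly Pareto optimal. Following Su et al. (2016), let
$$\mathcal E=t^2\big(V(x_t)-V(x^*)\big)+\tfrac12\|(\alpha-1)(x_t-x^*)+t\dot x_t\|^2 .$$
By convexity and $\alpha\ge3$,
$$\dot{\mathcal E}=2t\big(V(x_t)-V(x^*)\big)-(\alpha-1)t\langle\nabla V(x_t),x_t-x^*\rangle\le0.$$
This proves statement 2, which clearly implies statement 1. We now assume statement 1 and prove statement 3.

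**Step 1: The weights ignore the gradients.** By Theorem 3.4, the rule is not responsive. Hence $\mathbf w(\mathbf F,G)=\mathbf w(\mathbf F)$ for all $G\succ0$. After enlarging the space, every tuple of gradients is a limit of linearly independent tuples. By continuity, $s=\sum_kw_k(\mathbf F)g_k$ always. Assumption 2.2 then gives $\mathbf w(\mathbf F)\in\mathcal W$.

**Step 2: The weights have a potential.** Suppose not. Then $\langle\mathbf w,d\mathbf F\rangle$ has nonzero integral around some triangle. By subdivision, it has nonzero integral around arbitrarily small triangles. Traverse such a triangle in the appropriate direction, stopping at the corners. For any $\lambda>0$, this gives a closed $C^2$ curve $\Gamma:[0,1]\to\mathbb R^K$, at rest at its ends, with
$$\|\Gamma'\|_\infty,\ \|\Gamma''\|_\infty\le\lambda,\qquad\Delta:=-\oint_\Gamma\langle\mathbf w,d\mathbf F\rangle\in(0,\lambda].$$

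Take the orbit of Lemma 3.2 on $[0,2T]$, with $\varepsilon$ a small multiple of $\Delta$. Up to time $t_0$, follow $z$ with gradients $Hz$ and values $\Gamma(0)+(P-\frac76)\mathbf 1$. Afterwards set $x_t=z(\theta(t))$, where $\theta(t_0)=t_0$ and $\dot\theta(t_0)=1$. Primes now denote derivatives in $\theta$.

We prescribe the values as a function $\mathbf F(\theta)$. On $[t_0,t_0+1]$, remove the term $(P-\frac76)\mathbf 1$ with a fixed smooth cutoff. On each later unit interval, $\mathbf F$ either stays constant or traverses $\Gamma$. Set
$$g_k=\dot\theta^2Hz+\nu_kz',\qquad\nu_k=\frac{F_k'-\dot\theta^2P'}{\|z'\|^2}.$$
Then $\langle g_k,z'\rangle=F_k'$. Since $z''=-Hz$ and $\mathbf w\in\mathcal W$, equation (1) reduces to the scalar equation
$$\ddot\theta+\tfrac\alpha t\dot\theta=-\langle\mathbf w(\mathbf F),\nu\rangle,$$
which we use to define $\theta$.

While $\dot\theta\in[\frac12,2]$, the kinetic energy $\mathcal K=\frac12\|\dot x\|^2$ satisfies
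$$\mathcal K'=-\langle\mathbf w,\mathbf F'\rangle-\iota,\qquad0\le\iota\le C\varepsilon.$$
The first interval changes $\mathcal K$ by $\mathcal O(\varepsilon)$. An interval with constant values lowers it by at most $C\varepsilon$. A traversal of $\Gamma$ raises it by an amount in $[0,\lambda]$.

Traverse $\Gamma$ exactly when $\mathcal K$ begins the interval below its value at $t_0$. Then $\mathcal K$ stays within $C\lambda$ of that value. Also, $\|z'\|^2$ is constant up to $4\varepsilon$. Thus $\dot\theta=1+\mathcal O(\lambda)$, and consequently $\ddot\theta=\mathcal O(\lambda)$.

It follows that $e_k=g_k-Hz$, its derivative, and $\Psi_k=F_k-\Gamma_k(0)+\frac76-P$ are all $\mathcal O(\lambda)$. Moreover, $e_k(t_0)=0$. For small $\lambda$, Lemma 3.3 applies in the parameter $\theta$, with $y=z$.

After adding the constants $\Gamma_k(0)-\frac76$, we obtain a $(\frac18,L_0)$-problem with $R\le C_0^2$ and $\mathcal M(x_T)\ge r_0^2/16$. These constants do not depend on $T$, which contradicts statement 1. Hence $\mathbf w=\nabla U$ for some $U$, and $U(\mathbf F+c\mathbf 1)=U(\mathbf F)+c$.

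**Step 3: The potential is convex.** Suppose not. Then for some $\mathbf F^0,a\in\mathbb R^K$, the function $u(x)=U(\mathbf F^0+xa)$ has $u'(0)>u'(1)$. Choose $b\in\mathbb R$ and $\beta>0$ so that
$$V_0(x)=u(x)+bx+\tfrac\beta2x^2\qquad\text{satisfies}\qquad V_0'(0)>0>V_0'(1).$$
Let $\bar x$ be the last zero of $V_0'$ in $(0,1)$. Fix $\hat x\in(\bar x,1)$, and put $\Delta=V_0(\hat x)-V_0(1)>0$. Consider the one-dimensional objectives
$$f_k(x)=F^0_k+(a_k+b)x+\tfrac\beta2x^2+\frac{\Delta}{2\ell^2}(x-1)_+^2 .$$
Their direction is $V'$, where $V=V_0+\frac{\Delta}{2\ell^2}(x-1)_+^2$. Fix $\ell>0$ so small that
$$f_k(1+\ell)\ge f_k(1)+\tfrac\Delta4\ \text{ for all }k,\qquad V\le V(\hat x)-\tfrac\Delta4\ \text{ on }[1,1+\ell].$$
The first inequality gives $\mathcal M(1+\ell)\ge\Delta/4$.

Start from rest at $x_0\in(\bar x,\hat x)$. We have $\frac d{dt}(t^\alpha\dot x)=-t^\alpha V'(x)$, and $-V'$ has a positive minimum on $[x_0,1]$. So the solution moves to the right and reaches $1$. Since $\mathbf w$ is locally Lipschitz, $\ddot x\le-V'(x)\le C(x-\bar x)$ on the way. Hence the time $\hat t$ at which it reaches $\hat x$ tends to infinity as $x_0\downarrow\bar x$.

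The speed is bounded uniformly in $x_0$, because the energy does not increase. While the solution moves to the right in $[\hat x,1+\ell]$, friction removes the energy $\int\frac\alpha t\dot x\,dx\le C/\hat t$. For large $\hat t$ this is below $\Delta/8$. The kinetic energy is then at least $\Delta/8$ on $[1,1+\ell]$, so the solution reaches $1+\ell$.

Thus $\mathcal M\ge\Delta/4$ at arbitrarily late times, for fixed objectives and bounded $R$. This contradicts statement 1, so $U$ is convex. ∎
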